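# Market Scoring Rules With Risk-Averse Agents Need Not Forget Their Opening Price

Claude

*Autonomous unpublished manuscript*

## Abstract

When a market scoring rule (MSR) meets a sequence of myopic risk-averse agents, each trading once, its closing price combines their beliefs with the opening price. We ask which functions of the opening price the closing price can be, up to approximation with all derivatives on compact sets. For every MSR satisfying mild regularity conditions, risk-averse agents can produce every smooth injective map with positive Jacobian. Decreasing absolute risk aversion (DARA) imposes a restriction: if the securities are substitutes, as they are under the logarithmic rule (LMSR), every trade contracts volume in the space of outstanding shares. Our main result is a converse. For LMSR with three or more outcomes, every smooth injective map with Jacobian in $(0,1]$ can be produced, even by agents who share a power utility and a wealth level and differ only in their beliefs. Consequently, a periodic stream of DARA agents always makes a binary market forget its opening price, but can make a three-outcome LMSR chaotic. The construction uses high risk aversion and strong disagreement, and we prove that some disagreement is necessary.

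## 1 Introduction

How much does the forecast of a prediction market owe to the price at which it opened? A *market scoring rule* (MSR; Hanson [2003]) needs an initial quote, and its operator often has little basis for choosing one. A risk-neutral trader erases this choice at once by moving the price to her own belief. A risk-averse trader stops short, so the opening price survives in every later price. The same issue arises after a manipulative trade, which in effect reopens the market at a price of the manipulator's choosing.

Chakraborty and Das [2015] showed that a binary MSR with myopic risk-averse agents is an *opinion pool* whose inputs are the agents' beliefs and the opening price. They identified the utilities for which the logarithmic rule (LMSR) gives a logarithmic or a linear pool. In both cases each trade multiplies the weight of the opening price by a factor below one, and they conjectured, informally, that this fading is generic.

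In this paper, we ask a broader question. A list of agents determines a map from the opening price to the closing price. *Which maps arise in this way?* Our answers hold up to approximation, with all derivatives, on compact sets of opening prices.

In Section 3, we show that for any well-behaved MSR, risk aversion forces the map to be injective and orientation-preserving, and that every smooth map of this kind can be approximated. In Section 3.1, we add decreasing absolute risk aversion (DARA) and find that, when the securities are substitutes, each trade contracts volume in share space. With two outcomes volume is length, which yields a quantitative form of the conjecture for DARA agents. In Section 3.2, we prove that for LMSR with at least three outcomes, volume contraction is the only further restriction that survives in the limit. This remains true for agents with identical constant relative risk aversion (CRRA) and identical wealth. Such agents can reverse the opening odds, sustain many stable price cycles, or generate chaos. Section 3.3 shows that LMSR with DARA agents is nevertheless a contraction, for any number of outcomes, if the beliefs and opening prices agree on all odds to within a fixed factor below $e^2$.

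### 1.1 Related Work

Our model is that of Chakraborty and Das [2015], extended to many outcomes. Abernethy et al. [2014] showed that exponential utility makes the state of a generalized LMSR a moving average, from which the opening state decays geometrically. The closest precursor of our binary result is Lemma 3 of Rasooly and Rozzi [2025]: in a binary constant-product market, a DARA trader adjusts her position against a price shock. We obtain a rate for every well-behaved binary MSR and identify volume contraction as the multi-outcome form of this effect. Sethi and Vaughan [2016] and Yu et al. [2022] prove convergence when a fixed set of agents trade repeatedly and keep their positions. In our setting, as in Frongillo et al. [2012], new agents keep arriving.

Complicated dynamics are known in neighboring models. These include markets with gradient-following firms (Cheung et al. [2021]), learning in games (Andrade et al. [2021]), and a behavioral model of LMSR with cross talk among beliefs and agents (arXiv:2612.18987). Vansover-Hager et al. [2026] show that mirror descent can amplify a change in its initialization exponentially. Our agents have fixed beliefs and maximize expected utility exactly, and we characterize the maps they can approximate.

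Theorem 1 is in the spirit of the Sonnenschein–Mantel–Debreu theorem (Debreu [1974]; see also Kirman and Koch [1986]), whose constructions use general preferences. We allow only expected utility and riskless initial wealth. Our methods borrow the enlargement of a cone of vector fields from geometric control (Jurdjevic and Kupka [1981]; see also Agrachev and Caponigro [2009]), the generation of volume-preserving maps by shears from Andersén [1990], and triangular maps from Knothe [1957].

## 2 Model and definitions

An event has $m\ge2$ possible outcomes. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, $e_j$ its vertices, and $\mathbf 1$ the all-ones vector. Put $d=m-1$. "Smooth" means infinitely differentiable. Convergence of smooth maps means uniform convergence of each derivative on each compact set.

### 2.1 Market Scoring Rule (MSR)

A convex function $G$ on $\Delta$ defines the scores $s_j(p)=G(p)+\nabla G(p)\cdot(e_j-p)$. An agent who moves the price from $q$ to $p$ receives $c_j=s_j(p)-s_j(q)$ if outcome $j$ occurs.

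**Definition 1.** *A MSR is* well-behaved *if $G$ is continuous and strictly convex on $\Delta$, and smooth on $\Delta^\circ$ with a Hessian that is positive definite along the simplex.*

The equivalent cost function (see Chen and Vaughan [2010]) is
$$C(z)=\max_{p\in\Delta}\,[p\cdot z-G(p)],$$
where $z\in\mathbb R^m$ lists the outstanding shares. The price $P(z)=\nabla C(z)$ is the unique maximizer, and $C(z+t\mathbf 1)=C(z)+t$. For $p\in\Delta^\circ$ we have $C(s(p))=0$, and $P(z)=p$ exactly when $z\in s(p)+\mathbb R\mathbf 1$.

We therefore take market states in $V=\mathbb R^m/\mathbb R\mathbf 1$. The *share space* is the open set $Z=\{z\in V:P(z)\in\Delta^\circ\}$. The map $P:Z\to\Delta^\circ$ is a diffeomorphism, so states and prices are interchangeable. On $Z$, the Hessian $\nabla^2C$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

LMSR has $s_j(p)=b\ln p_j$ with $b>0$, so $P_j(z)\propto e^{z_j/b}$. Its share space is all of $V$, with the log-odds $x_j=\ln(p_j/p_m)$, $j\le d$, as linear coordinates.

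The securities are *substitutes* if $P_j(z)$ is nonincreasing in $z_k$ whenever $k\ne j$. This holds for every binary MSR, for LMSR, and for the quadratic rule.

### 2.2 Agents and market maps

An agent has a belief $\pi\in\Delta^\circ$ and a smooth utility $u$ of her net payoff, defined on $(c^{\min},\infty)$ with $-\infty\le c^{\min}<0$. She is *risk-averse*: $u'>0$ and $u''<0$. If $c^{\min}$ is finite, we require $u'(c)\to\infty$ as $c\downarrow c^{\min}$. She arrives with no position and trades once, maximizing expected utility.

Write $\psi=-\ln u'$, so that $A=\psi'$ is her absolute risk aversion and $1/A$ her risk tolerance. She is a *DARA* agent if $A$ is nonincreasing. Both utilities singled out by Chakraborty and Das are DARA. So is the CRRA utility with coefficient $\gamma>0$ and wealth $w>0$, given by $u'(c)=(1+c/w)^{-\gamma}$.

An agent's *trade map* $\Phi$ sends the state she finds to the state she leaves. The *market map* of agents $1,\dots,n$ is $\Phi_n\circ\dots\circ\Phi_1$. It expresses the closing price $p^n$ as a function of the opening price $p^0$.

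We write $J_F$ for the Jacobian determinant of a map $F:Z\to Z$. By an *embedding* we always mean a smooth injective $F$ with $J_F>0$ everywhere.

**Definition 2.** *A smooth map $F:Z\to Z$ is* attainable *by a class of agents if it is a limit of market maps of finite lists of agents from that class.*

## 3 Market maps of risk-averse myopic agents

We begin with arbitrary risk-averse agents and then specialize. Complete proofs of all results are in the Supplementary Material.

**Lemma 1.** *For a well-behaved MSR in state $z\in Z$, an agent's optimal payoff vector $c$ is the unique solution, with some $\kappa\in\mathbb R$, of*
$$\ln P_j(z+c)+\psi(c_j)=\ln\pi_j+\kappa\quad(j=1,\dots,m),\qquad C(z+c)=C(z).\tag{1}$$
*The trade map $\Phi(z)=z+c$ sends $Z$ injectively into $Z$.*

**Lemma 2.** *The trade map is smooth in $(z,\pi)$. Let $q=P(z)$, $p=P(z+c)$, $T_j=1/A(c_j)$, $D=\operatorname{diag}(p_j/T_j)$ and $H=\nabla^2C(z+c)$. Then*
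$$J_\Phi(z)=\frac{q\cdot T}{p\cdot T}\cdot\frac{\det\big(D|_{p^\perp}\big)}{\det\big((D+H)|_{p^\perp}\big)}>0,\tag{2}$$
*where the matrices are restricted to $p^\perp$ as quadratic forms.*

Thus every market map is an embedding. Our first theorem is the converse.

**Theorem 1.** *For every well-behaved MSR with $m\ge2$ outcomes, every embedding $F:Z\to Z$ is attainable by risk-averse agents.*

**Proof sketch.** Let $\mathcal S$ be a *closed semigroup*, that is, a set of smooth maps $Z\to Z$ containing the identity and closed under composition and limits. Its *tangent cone* $\mathcal K$ consists of the vector fields $X$ for which there are $\Phi_\varepsilon\in\mathcal S$ with $(\Phi_\varepsilon-\mathrm{id})/\varepsilon\to X$ as $\varepsilon\downarrow0$. The first lemma below collects standard facts, and the second supplies tangent fields.

**Lemma 3.**

1. *$\mathcal K$ is a closed convex cone.*
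2. *If a diffeomorphism $R$ and its inverse lie in $\mathcal S$, then $\mathcal K$ is invariant under the pullback $X\mapsto(R')^{-1}(X\circ R)$.*
3. *If $(F_t)_{0\le t\le1}$ is a smooth path of diffeomorphisms with $F_0=\mathrm{id}$, and its velocity fields $(\partial_tF_t)\circ F_t^{-1}$ lie in $\mathcal K$, then $F_1\in\mathcal S$.*

**Lemma 4.** *Suppose an agent has a price-taking demand $\xi(p)$ at every $p\in\Delta^\circ$, meaning a solution of*
$$\ln p_j+\psi(\xi_j)=\ln\pi_j+\kappa\quad(j=1,\dots,m),\qquad p\cdot\xi=0.$$
*If $\Phi_\varepsilon$ is the trade map for the same belief and the utility $u(c/\varepsilon)$, then $(\Phi_\varepsilon-\mathrm{id})/\varepsilon\to\xi\circ P$.*

By perturbing exponential utility, we place the fields $\pm(e^{a_j-p\cdot a})_{j\le m}$ in the tangent cone for every $a\in\mathbb R^m$. A duality argument shows that their span is dense. Hence the cone contains every vector field, and Lemma 3 gives the result. $\square$

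### 3.1 Volume contraction under decreasing absolute risk aversion

**Theorem 2.** *For a well-behaved MSR whose securities are substitutes, the trade map of every DARA agent satisfies $0<J_\Phi<1$ on $Z$.*

**Income and substitution effects:** The second factor in (2) is a substitution effect and is always below one. The first is an income effect, and for general utilities it can exceed one. A DARA agent is most tolerant of risk in the outcomes on which she has bet most. Her trade shifts price mass towards those outcomes, so $q\cdot T\le p\cdot T$.

**Binary markets:** For a compact set of prices $\Omega\subset\Delta^\circ$, let $\tau_i(\Omega)>0$ be the least risk tolerance $1/A_i(c_j)$ of agent $i$, over all outcomes $j$ and all her optimal trades $c$ from prices in $\Omega$. When $m=2$, identify a price with the probability $p$ of the first outcome. The state is then $z_1-z_2=G'(p)$.

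**Corollary 1.** *Let a well-behaved binary MSR meet the same sequence of DARA agents from two opening prices $p^0,\tilde p^0$. Suppose these prices and all beliefs lie in a compact interval $I\subset(0,1)$, and put $b=\max_{p\in I}p(1-p)G''(p)$. Then*
$$|G'(p^n)-G'(\tilde p^n)|\le|G'(p^0)-G'(\tilde p^0)|\prod_{i=1}^n\frac{b}{b+\tau_i(I)}.$$
*In particular, $p^n-\tilde p^n\to0$ whenever $\sum_i\tau_i(I)=\infty$.*

For LMSR with exponential utilities this is an equality. The product is then exactly the weight that Chakraborty and Das computed for the opening price.

### 3.2 LMSR with three or more outcomes and CRRA utility

**Theorem 3.** *Consider LMSR with any $b>0$ and $m\ge3$ outcomes. For an embedding $F:V\to V$, the following are equivalent:*

1. *$J_F\le1$ everywhere.*
2. *$F$ is attainable by DARA agents.*
3. *$F$ is a limit of market maps of lists in each of which all agents have the same CRRA utility and the same wealth.*

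In statement 3, the common values of $\gamma$ and $w$ depend on the accuracy of the approximation.

**The role of the third outcome:** A highly risk-averse CRRA agent with a suitably strong belief spends her wealth on a nearly fixed bundle of securities. The amount she buys depends on the bundle's price. Suppose one outcome has been made very cheap. Her purchases of it then depend on the odds between the *other* outcomes, and hardly at all on its own price. This produces a shear, which separates nearby states without losing volume. Later agents can restore the cheap outcome's price while keeping the shear.

**Reversal of the opening odds:** For $m=3$, the map $F(z)=-z$ has Jacobian one. Hence a single list of CRRA agents can make the closing prices nearly proportional to the reciprocals of the opening prices, simultaneously for all openings in a given compact set. In a binary market, by contrast, the closing price always increases with the opening price.

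**Periodic streams of one-shot traders:** If fresh copies of a list arrive round after round, the market iterates the list's market map. For a binary market with DARA agents, Corollary 1 shows that all price paths then merge. Neither assumption can be dropped.

**Corollary 2.**

1. *For every well-behaved MSR, every $m\ge2$ and every $N$, some list of risk-averse agents has a market map with at least $N$ attracting fixed points. For LMSR with $m\ge3$, the agents can share a CRRA utility and wealth.*
2. *For LMSR with $m=3$, some list of agents sharing a CRRA utility and wealth has a chaotic market map: it has a hyperbolic invariant set on which it is conjugate to the full shift on two symbols.*

*Both properties persist under all sufficiently small changes of the beliefs in the list.*

### 3.3 LMSR under moderate disagreement

Fix two opening prices and a finite or infinite sequence of beliefs, and let $E$ be the set of all these distributions. Their *disagreement* is
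$$\Lambda=\sup_{r,r'\in E}\ \max_{j,k}\ \ln\frac{r_j/r_k}{r'_j/r'_k}.$$
Let $\Omega$ be the set of prices $p$ for which every ratio $p_j/p_k$ lies between its infimum and supremum over $E$. Let $\operatorname{dist}(p,\tilde p)=2\arccos\sum_j\sqrt{p_j\tilde p_j}$ be the Fisher–Rao distance.

**Theorem 4.** *For LMSR with $m\ge2$ outcomes and DARA agents, if $\Lambda<2$, then*
$$\operatorname{dist}(p^n,\tilde p^n)\le\operatorname{dist}(p^0,\tilde p^0)\prod_{i=1}^n\left(\frac{b}{b+\tau_i(\Omega)}\right)^{1-\Lambda/2}.$$

The bound does not involve the number of outcomes, and the trades need not be small.

## 4 Discussion and future work

Decreasing absolute risk aversion makes LMSR lose information about its opening state at every trade, in the sense of volume. With two outcomes this forces nearby price paths together. With three or more, contraction in one direction can offset expansion in another, and Theorem 3 shows that agents can exploit this fully.

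Our constructions do not bound the number of agents, and they let $\gamma$ tend to infinity. We do not know the least $\gamma$ that permits chaos, or whether the constant 2 in Theorem 4 is sharp. We have also not determined the maps attainable by DARA agents in binary markets or under other scoring rules. Finally, our agents arrive in a chosen order, and it would be interesting to know whether independent random arrivals can also keep two price paths apart.

---

# Supplementary Material

## 1 A single trade

**Proof of Lemma 1.** Let $q=P(z)$ and use the representative $z=s(q)$. The payoff vector of every report with finite scores lies in the closed convex set $\{c:C(z+c)\le C(z)\}$. We maximize $\sum_j\pi_ju(c_j)$ over this set, extending $u$ to a finite $c^{\min}$ by its limit.

Since $C(z+c)\ge z_j+c_j-G(e_j)$, the set is bounded above. If $c^{\min}=-\infty$, concavity gives $u(c)\to-\infty$ as $c\to-\infty$. Hence a maximizer $c$ exists, and strict concavity makes it unique. No coordinate equals $c^{\min}$: otherwise $(1-t)c$ would be feasible and better for small $t>0$, because marginal utility is infinite there.

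The necessary and sufficient optimality conditions say that the constraint binds and that $\pi_ju'(c_j)$ is proportional to $P_j(z+c)$. This is (1). In particular $p=P(z+c)\in\Delta^\circ$ and $z+c=s(p)$, so $c$ is the payoff of the report $p$.

For injectivity, suppose two states have the same image, and choose representatives with $z+c=z'+c'=\hat z$. By (1), $\psi(c_j)-\psi(c'_j)=\kappa-\kappa'$ for all $j$. If $\kappa>\kappa'$, then $c>c'$ in every coordinate, so $C(z)<C(z')$. But both equal $C(\hat z)$. By symmetry $\kappa=\kappa'$, and hence $z=z'$. $\square$

**Proof of Lemma 2.** Put $\hat z=z+c$, working in $\mathbb R^m$. Differentiating (1) and multiplying its $j$th equation by $p_j$ gives
$$(D+H)\,d\hat z-p\,d\kappa=D\,dz,\qquad p\cdot d\hat z=q\cdot dz.\tag{3}$$
Define
$$B(M,r)=\begin{pmatrix}M&p\\ r^\top&0\end{pmatrix}.$$
In an orthonormal basis containing $p/|p|$, one sees that $\det B(M,p)=-|p|^2\det(M|_{p^\perp})$. Since $D+H$ is positive definite, $B(D+H,p)$ is invertible. The implicit function theorem gives smoothness.

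By (3), the matrix $B(D+H,p)^{-1}B(D,q)$ sends $(dz,\zeta)$ to $(d\hat z,\zeta-d\kappa)$ for every scalar $\zeta$. It is block triangular, with determinant $\det(\partial\hat z/\partial z)$. This equals $J_\Phi$, because $\partial\hat z/\partial z$ fixes $\mathbf 1$. Finally, $D^{-1}p=T$ gives $\det B(D,r)=-(r\cdot T)\det D$. Thus $\det B(D,q)=\frac{q\cdot T}{p\cdot T}\det B(D,p)$, and (2) follows. $\square$

## 2 A general well-behaved MSR with general risk-averse utilities

Our topology on smooth maps is metrizable, and composition is continuous in it. We use the convergence of Euler's method in the following form.

**(E)** *Suppose $(\Phi_\varepsilon-\mathrm{id})/\varepsilon\to X$, and the trajectories of $X$ from a compact set $K$ exist in $Z$ up to time $t$. Then the $\lfloor t/\varepsilon\rfloor$-fold iterate of $\Phi_\varepsilon$ converges on $K$, with all derivatives, to the time-$t$ flow of $X$.*

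Indeed, the chain rule makes $\Phi_\varepsilon$ act on a point together with its derivatives of order at most $r$ with respect to the initial condition. This action is a consistent one-step scheme for $\dot z=X(z)$ and its variational equations. The discrete Gronwall inequality gives convergence for each $r$.

**Proof of Lemma 3.** Rescaling $\varepsilon$ shows that $\mathcal K$ is a cone. If $\Phi_\varepsilon$ and $\Psi_\varepsilon$ give $X$ and $Y$, then $\Phi_\varepsilon\circ\Psi_\varepsilon$ gives $X+Y$. A field lies in $\mathcal K$ exactly when its distance to $(\mathcal S-\mathrm{id})/\varepsilon$ tends to zero, which is a closed condition. This proves part 1. For part 2, use $R^{-1}\circ\Phi_\varepsilon\circ R$.

For part 3, fix a compact set and an order of differentiation. Divide $[0,1]$ into short intervals and freeze the velocity field on each. By continuous dependence for differential equations, the resulting composition of flows is defined near the compact set and approximates $F_1$ there. By (E), each of these finitely many flows can be approximated by elements of $\mathcal S$. $\square$

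**Proof of Lemma 4.** With $c=\varepsilon\xi$, system (1) for the rescaled utility becomes, after shifting $\kappa$,
$$\ln P_j(z+\varepsilon\xi)+\psi(\xi_j)=\ln\pi_j+\kappa,\qquad\int_0^1P(z+t\varepsilon\xi)\cdot\xi\,dt=0.$$
This system is smooth near $\varepsilon=0$, where it defines the demand. Its linearization in $(\xi,\kappa)$ there is $A(\xi_j)\,d\xi_j=d\kappa$ and $p\cdot d\xi=0$, which has only the zero solution. Hence it has a solution that is smooth in $(z,\varepsilon)$ near each $(z,0)$. For $\varepsilon>0$, this solution gives the optimal trade, by Lemma 1. $\square$

We also need a standard case of isotopy extension.

**Lemma 5.** *Let $F:\mathbb R^d\to\mathbb R^d$ be an embedding and $B$ a bounded set. There is a smooth path of diffeomorphisms $F_t$, each equal to the identity outside a compact set, with $F_0=\mathrm{id}$ and $F_1=F$ near $B$.*

*Proof.* The maps
$$x\mapsto\frac{F(tx)-F(0)}{t}+tF(0)\tag{4}$$
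form a smooth path of embeddings from the linear map $F'(0)$ at $t=0$ to $F$ at $t=1$. Matrices of positive determinant form a connected group, so the path can be extended to start at the identity. Its velocity field is defined on an open set in time and space. Multiply this field by a compactly supported cutoff equal to one near the track of $\overline B$, and integrate. $\square$

**Restatement of Theorem 1.** *For a well-behaved MSR, every embedding is attainable by risk-averse agents.*

*Proof.* The attainable maps form a closed semigroup. Let $\mathcal K$ be its tangent cone. We write fields as functions of $p=P(z)$, with values modulo $\mathbf 1$.

Fix $a\in\mathbb R^m$ and a smooth compactly supported $g:\mathbb R\to\mathbb R$. For small $\delta\ge0$, the function $h=\mathrm{id}+\delta g$ is an increasing diffeomorphism of $\mathbb R$. For $\tau>0$, consider the agent with
$$u'(c)=\exp(-h^{-1}(c)/\tau),\qquad\pi_j\propto e^{a_j/\tau}.$$
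She is risk-averse, and her demand is $\xi_j=h(a_j-\tau\ln p_j+\lambda)$, where $\lambda$ is the unique root of $p\cdot\xi=0$. Since $h'>0$, this root is smooth in $(p,\tau,\delta)$, including at $\tau=0$. At $\tau=\delta=0$ it equals $-p\cdot a$.

Apply Lemma 4 and let $\tau\to0$. We obtain
$$\big(a_j+\delta\,g(a_j+\lambda(p,0,\delta))\big)_j\in\mathcal K.$$
Taking $\delta=0$ gives every constant field. We may therefore add $-a$, divide by $\delta$, and let $\delta\to0$, to get $(g(a_j-p\cdot a))_j\in\mathcal K$. The arguments of $g$ range over a bounded interval, on which we may choose $g=\pm\exp$. So $\mathcal K$ contains the closed linear span of the fields
$$X_a(p)=\big(e^{a\cdot(e_j-p)}\big)_j,\qquad a\in\mathbb R^m.$$

We claim that this span is dense in $C^\infty(\Delta^\circ,\mathbb R^m)$. A continuous linear functional on this space is a tuple $(\mu_1,\dots,\mu_m)$ of compactly supported distributions on $\Delta^\circ$. Suppose it annihilates every $X_a$. Let $\nu_j$ be the image of $\mu_j$ under $p\mapsto e_j-p$, a distribution on the hyperplane $\mathbf 1^\perp$. Then $\sum_j\nu_j$ has compact support and identically zero Laplace transform, so it is zero.

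On the support of $\nu_j$, coordinate $j$ is positive and all other coordinates are negative. The supports are therefore disjoint, so each $\nu_j$, and hence each $\mu_j$, is zero. The Hahn–Banach theorem proves the claim.

Thus $\mathcal K$ contains every smooth field. Since $Z$ is diffeomorphic to $\mathbb R^d$, Lemmas 5 and 3 show that, near any compact set, $F$ agrees with an attainable map. Hence $F$ is attainable. $\square$

### 2.1 Volume contraction for DARA agents

**Restatement of Theorem 2.** *With substitutes and DARA, $0<J_\Phi<1$.*

*Proof.* Since $\mathbf 1\notin p^\perp$, the form $H$ is positive definite on $p^\perp$. So the second factor in (2) is less than one, and it remains to show $q\cdot T\le p\cdot T$.

Under DARA, $T_j$ is a nondecreasing function of $c_j$. Hence $T$ is a multiple of $\mathbf 1$ plus a nonnegative combination of indicators of sets $S=\{j:c_j>\alpha\}$. It suffices to show $p(S)\ge q(S)$ for each such set.

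Now $p=P(z+c-\alpha\mathbf 1)$, and this state is reached from $z$ by raising coordinates in $S$ and lowering coordinates outside $S$. By substitutability, the first operation raises no price outside $S$, and the second lowers no price in $S$. Neither decreases the total price of $S$. $\square$

**Proof of Corollary 1.** By (1), $\pi-p$ has the sign of $c_1-c_2=G'(p)-G'(q)$. Thus $p$ lies between $q$ and $\pi$, and all prices stay in $I$.

The line orthogonal to $(p,1-p)$ is spanned by $v=(1-p,-p)$, which equals $e_1$ modulo $\mathbf 1$. Therefore
$$v^\top Hv=\frac1{G''(p)},\qquad v^\top Dv=p(1-p)\left(\frac{1-p}{T_1}+\frac p{T_2}\right)\le\frac{p(1-p)}{\tau_i(I)}.$$
The first factor in (2) is at most one, so $0<\Phi_i'\le b/(b+\tau_i(I))$ on the interval $G'(I)$. The mean value theorem gives the bound. The product tends to zero if $\sum_i\tau_i(I)=\infty$. $\square$

### 2.2 LMSR with identical CRRA agents

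**Restatement of Theorem 3.** *For LMSR with $m\ge3$, an embedding is attainable by DARA agents if and only if $J_F\le1$. In that case each approximating list can have a common CRRA utility and wealth.*

*Proof.* Statement 3 implies statement 2 because CRRA utilities are DARA. Statement 2 implies statement 1 by Theorem 2. We prove that 1 implies 3.

Changing the unit of money, assume $b=1$. Use the log-odds coordinates $x=(x_1,y)$, where $y=(x_2,\dots,x_d)$ and $d\ge2$.

Let $\mathcal S$ consist of the smooth maps such that, for each neighborhood $U$ of the map, the following holds: for all sufficiently large $\gamma$, and then all sufficiently small $w$, some list of CRRA agents with parameters $(\gamma,w)$ has its market map in $U$. This is a closed semigroup, by continuity of composition. Let $\mathcal K$ be its tangent cone. We must show $F\in\mathcal S$.

**Step 1: translations and rank-one fields.** Let $v\in\mathbb R^m$ have positive entries. The CRRA agent with unit wealth and belief $\pi_j\propto v_j^\gamma$ has demand
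$$\xi_j(p)=\frac{v_j\,p_j^{-1/\gamma}}{\sum_kv_k\,p_k^{1-1/\gamma}}-1.$$
As $\gamma\to\infty$, this field converges modulo $\mathbf 1$ to $L_v=v/(P\cdot v)$, which is bounded and so has a global flow.

Take $\lfloor t/w\rfloor$ copies of the agent with wealth $w$. Let $w\to0$ and then $\gamma\to\infty$. By Lemma 4, (E) and continuous dependence, the time-$t$ flow of $L_v$ lies in $\mathcal S$ for every $t\ge0$. Hence $L_v\in\mathcal K$.

Set $v=\mathbf 1+\delta a$, with $a\in\mathbb R^m$ and $\delta>0$ small. Modulo $\mathbf 1$, we have $L_v/\delta=a/(1+\delta P\cdot a)$. Letting $\delta\to0$ puts every constant field in $\mathcal K$, so every translation lies in $\mathcal S$. Moreover,
$$Q_a:=-(P\cdot a)\,a=\lim_{\delta\downarrow0}\frac1\delta\left(\frac a{1+\delta P\cdot a}-a\right)\in\mathcal K.$$

**Step 2: shears.** For $a=\lambda e_1\pm e_m$ with $\lambda>0$,
$$Q_a/\lambda=-(\lambda P_1\pm P_m)(e_1\pm e_m/\lambda).$$
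Pull this back by the translation $x_1\mapsto x_1-M$. Let $M\to\infty$, so that $P_1\to0$, and then let $\lambda\to\infty$. After a further translation in $y$, we find that
$$\pm\frac{e_1}{1+\sum_{k=2}^dt_ke^{x_k}}\in\mathcal K\qquad\text{for all }t_2,\dots,t_d>0.$$

The set $\mathcal K\cap(-\mathcal K)$ is a closed linear space. We may therefore differentiate repeatedly in the $t_k$ and then let them tend to zero. This yields every monomial in $e^{x_2},\dots,e^{x_d}$, times $e_1$. Polynomials are dense among smooth functions on the open positive orthant, so $f(y)e_1\in\mathcal K$ for every smooth $f$.

By Lemma 3, every shear $(x_1,y)\mapsto(x_1+f(y),y)$ lies in $\mathcal S$, as does its inverse. By symmetry, the same holds for shears along each coordinate. Linear shears generate $SL_d(\mathbb R)$, so $SL_d(\mathbb R)\subset\mathcal S$.

**Step 3: divergence-free fields.** Pulling back the fields $f(x_2)e_1$ by $SL_d(\mathbb R)$ gives every field $f(\ell\cdot x)v$ with $\ell,v\in\mathbb R^d$ and $\ell\cdot v=0$. By the Poincaré lemma, a smooth divergence-free field on $\mathbb R^d$ has the form
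$$\sum_{j<k}\big[(\partial_k\omega_{jk})e_j-(\partial_j\omega_{jk})e_k\big]$$
for smooth functions $\omega_{jk}$. Each $\omega_{jk}$ is a limit of linear combinations of exponentials $e^{\ell\cdot x}$, by the density fact used in Step 2. Each exponential contributes $e^{\ell\cdot x}(\ell_ke_j-\ell_je_k)$, which has the form above. So $\mathcal K$ contains every divergence-free field.

**Step 4: fields of nonpositive divergence.** By Step 3, membership in $\mathcal K$ depends only on the divergence. Let $\mathcal D$ be the set of smooth $\rho$ such that the fields with divergence $-\rho$ lie in $\mathcal K$. It is the preimage of $\mathcal K$ under the continuous linear map $\rho\mapsto-e_1\int_0^{x_1}\rho(t,y)\,dt$, so it is a closed convex cone. By part 2 of Lemma 3, it is invariant under composition with shears and with elements of $SL_d(\mathbb R)$, since these preserve volume.

Let $\sigma(t)=e^t/(1+e^t)$. Translating all coordinates of $y$ towards $-\infty$ in $Q_{e_1}=-P_1e_1$ gives $-\sigma(x_1)e_1\in\mathcal K$. Thus $\sigma'(x_1)\in\mathcal D$. Compose with $\operatorname{diag}(\lambda,1/\lambda,1,\dots,1)$ and then with a shear. For every $\lambda>0$ and every smooth $g$, we obtain
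$$k_\lambda(x_1-g(y))\in\mathcal D,\qquad\text{where }k_\lambda(t)=\lambda\sigma'(\lambda t).$$
Note that $k_\lambda$ is a probability density concentrating at zero as $\lambda\to\infty$.

Now let $\rho\ge0$ be smooth and compactly supported. Fix $\eta>0$ and put
$$f(x_1,y)=\eta x_1+\int_{-\infty}^{x_1}\rho(t,y)\,dt.$$
For $\alpha\in\mathbb R$, the equation $f(g_\alpha(y),y)=\alpha$ defines a function $g_\alpha(y)$ that is smooth in $(\alpha,y)$. The difference $g_\alpha(y)-\alpha/\eta$ is independent of $\alpha$ for large positive $\alpha$, and likewise for large negative $\alpha$. Hence $k_\lambda(x_1-g_\alpha(y))$ and its derivatives decay exponentially in $|\alpha|$, uniformly on compact sets.

Its integral over $\alpha$ is therefore a limit of Riemann sums in $\mathcal D$. Substituting $\alpha=f(t,y)$ gives
$$\int k_\lambda(x_1-g_\alpha(y))\,d\alpha=\int k_\lambda(x_1-t)\,\big(\eta+\rho(t,y)\big)\,dt\ \in\ \mathcal D.$$
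Let $\lambda\to\infty$ and then $\eta\to0$ to get $\rho\in\mathcal D$. Cutoffs extend this to every smooth $\rho\ge0$. Thus $\mathcal K$ contains every field of nonpositive divergence.

For a path of diffeomorphisms $F_t$ with velocity $X_t$, Liouville's formula reads $\partial_t\ln J_{F_t}=(\operatorname{div}X_t)\circ F_t$. Part 3 of Lemma 3 now gives:

$(\ast)$ *If $F_t$ is a smooth path of diffeomorphisms with $F_0=\mathrm{id}$, and $J_{F_t}(x)$ is nonincreasing in $t$ for every $x$, then $F_1\in\mathcal S$.*

**Step 5: factoring the target.** Every diffeomorphism $W$ with $J_W=1$ lies in $\mathcal S$. Indeed, formula (4) joins $W'(0)\in SL_d(\mathbb R)$ to $W$ through such diffeomorphisms. So $W\circ W'(0)^{-1}\in\mathcal S$ by $(\ast)$, and $W'(0)\in\mathcal S$ by Step 2.

For a smooth positive function $J$ equal to one outside a compact set, define
$$R_J(x_1,y)=\left(\int_0^{x_1}J(t,y)\,dt,\ y\right).$$
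This is a diffeomorphism with Jacobian $J$. If $J\le1$, then $(\ast)$ applied to the path $R_{1-t(1-J)}$ shows that $R_J\in\mathcal S$.

Finally, let $F$ be an embedding with $J_F\le1$, and let $B$ be an open cube centered at the origin. Lemma 5 gives a diffeomorphism $\tilde F$ equal to $F$ on $B$ and to the identity outside a compact set. Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $B$. Put
$$J_1=J_{\tilde F},\qquad J_2=1-\chi\,(1-J_F),\qquad W=\tilde F\circ R_{J_1}^{-1}.$$
Then $J_W=1$ and $0<J_2\le1$, so $W\circ R_{J_2}\in\mathcal S$. On $B$ we have $J_1=J_2$, hence $R_{J_1}=R_{J_2}$, and hence $W\circ R_{J_2}=F$. Since $B$ is arbitrary and $\mathcal S$ is closed, $F\in\mathcal S$. $\square$

**Proof of Corollary 2.** The diffeomorphism $(x_1,y)\mapsto(x_1-\frac12\sin x_1,\ y/2)$, with $y$ omitted if $d=1$, has infinitely many fixed points at which its derivative is half the identity. Any $N$ of them persist, and remain attracting, under perturbations that are $C^1$-small on a large compact set. Transport this map to $Z$ by a diffeomorphism and apply Theorem 1. For $d\ge2$ its Jacobian lies in $(0,3/4]$, so Theorem 3 applies to LMSR. This proves part 1.

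For part 2, Devaney and Nitecki [1979] proved the following. If $\beta\ne0$ and $\alpha>(5+2\sqrt5)(1+|\beta|)^2/4$, the map $(x_1,x_2)\mapsto(\alpha+\beta x_2-x_1^2,\ x_1)$ has a compact hyperbolic invariant set on which it is conjugate to the full two-shift. Take $\alpha=6$ and $\beta=-1/2$. The map is a diffeomorphism with Jacobian $1/2$, so Theorem 3 applies. A compact hyperbolic set persists, with conjugate dynamics, under perturbations that are $C^1$-small near it (Katok and Hasselblatt [1995], Section 18.2).

In both parts, Lemma 2 shows that a small change of beliefs is such a perturbation. $\square$

### 2.3 LMSR under moderate disagreement

**Restatement of Theorem 4.** *If $\Lambda<2$, each DARA agent $i$ multiplies the Fisher–Rao distance between the two prices by at most $\theta^{1-\Lambda/2}$, where $\theta=b/(b+\tau_i(\Omega))$.*

*Proof.* Let the agent move the price from $q\in\Omega$ to $p$, and put $\ell_j=\ln(p_j/q_j)=c_j/b$. System (1) gives
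$$\ell_j+\psi(b\ell_j)=\ln(\pi_j/q_j)+\kappa.\tag{5}$$
Since $\psi$ is increasing, $\ell_j-\ell_k$ lies between $0$ and $\ln(\pi_j/q_j)-\ln(\pi_k/q_k)$. So $p_j/p_k$ lies between $q_j/q_k$ and $\pi_j/\pi_k$, and $p\in\Omega$.

Put $\theta_j=b/(b+T_j)\le\theta$. We claim that
$$p_j/q_j\le\theta_j^{-\Lambda}.\tag{6}$$
This is clear if $\ell_j\le0$. Otherwise some $\ell_k$ is negative. DARA gives $\psi(b\ell_j)-\psi(0)\ge b\ell_j/T_j$. Subtracting equation $k$ of (5) from equation $j$, we get
$$\Lambda\ge\ell_j+\psi(b\ell_j)-\psi(0)\ge\ell_j(1+b/T_j)=\frac{\ell_j}{1-\theta_j}.$$
Thus $\ell_j\le\Lambda(1-\theta_j)\le-\Lambda\ln\theta_j$, which proves (6).

Differentiating (5) gives $d\ln p_j-d\kappa=\theta_j(d\ln q_j-d\kappa)$. The Fisher–Rao length element is $\|dq\|^2=\sum_jq_j(d\ln q_j)^2$, and $\sum_jq_j\,d\ln q_j=0$; the same holds for $p$. By (6),
$$\|dp\|^2+d\kappa^2=\sum_jp_j\theta_j^2\,(d\ln q_j-d\kappa)^2\le\theta^{2-\Lambda}\big(\|dq\|^2+d\kappa^2\big).$$
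Since $\theta^{2-\Lambda}\le1$, it follows that $\|dp\|\le\theta^{1-\Lambda/2}\|dq\|$ throughout $\Omega$.

Along the geodesic from $q$ to $\tilde q$, the square roots of the probabilities are proportional to convex combinations of $\sqrt q$ and $\sqrt{\tilde q}$. Every ratio of probabilities therefore stays between its endpoint values, so the geodesic stays in $\Omega$. Integrating the last inequality along it proves the bound for one agent. Multiplying over the agents proves the theorem. $\square$
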